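# Metric-Free Stiff Integrators on Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct implicit integrators of arbitrarily high order on Lie groups, and on any manifold with a retraction, whose definition involves no metric. Consider a solution with bounded derivatives in a compact set. Suppose that near it the vector field satisfies a one-sided Lipschitz condition in some Riemannian metric, which the method does not know. We show that in a tube around this solution the methods, used with constant step size, are well defined, convergent, and stable with nearly the exact growth rate. The radius of the tube, the step size bound and the error constants are independent of the stiffness. The methods carry several points from one step to the next. For Runge–Kutta methods we prove a barrier instead: if the nodes are distinct modulo one and the order is neither one nor three, then a time-dependent Killing field of a flat metric drives the numerical solution away from an equilibrium. Neither exception can be removed.

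## 1 Motivation

Owren and Welfert [16] introduced the Newton iteration on a Lie group $G$ in order to make implicit methods available for equations $y'=y\cdot g(t,y)$, with $g$ taking values in the Lie algebra $\mathfrak g$. Their model is the implicit Lie–Euler method
$$y_{n+1}=y_n\cdot\exp(hg(t_{n+1},y_{n+1})),$$
and they stress that their algorithms need no metric on $G$. Implicit methods are worth their cost mainly for stiff problems, and nonlinear stiff stability is expressed by a metric. This raises the question studied here. *Can a high-order method which uses no metric be stable, independently of the stiffness, in whichever metric the differential equation happens to be stable?*

In a vector space with a constant inner product the answer is classical. An algebraically stable Runge–Kutta method is contractive in every inner product in which the equation is contractive [4]. This fact underlies the theory of B-convergence [8, Ch. IV]. However, the hypothesis is destroyed by a nonlinear change of variables. It also excludes most singular perturbation problems, which have required separate theories [2], [8, Ch. VI]. Its invariant form is a one-sided Lipschitz condition in a Riemannian metric, as in contraction analysis [13].

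The closest earlier work is by Arnold, Celledoni, Çokaj, Owren and Tumiotto [1]. They prove that the implicit Euler method built from the geodesics of the given metric is contractive when the curvature is nonpositive, and they observe expansion and nonuniqueness on the sphere. Conditional stability of the explicit geodesic method is studied in [7], and nonstiff convergence of Lie group methods in [5]. State-dependent norms also occur in the analysis of quasilinear evolution equations [11]. Freezing such a norm during a step costs a factor $1+O(\text{displacement})$, which is harmless if the displacement is $O(h)$. In a tube of fixed radius around a solution of a stiff problem, the displacement need not be $O(h)$.

We prove two results.

- For every $q$ there is one metric-free method which, in every Riemannian metric, is stable and convergent of order $q$ uniformly in the stiffness (Theorem 4.1). The statement is local. It holds for constant step sizes in a tube around a smooth solution, and the radius of the tube does not shrink with $h$ or with the stiffness. Stability means that distances obey the bound for the exact flow, up to a factor $1+\varepsilon$ and an arbitrarily small change of the exponential rate.
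- For time-dependent fields, a Runge–Kutta method with nodes distinct modulo one can have this stability property only if its order is one or three (Theorem 5.1). Thus all Gauss methods fail, and so does the Radau IIA method of order five. The examples use flat metrics on $\mathbb R^N$. They therefore apply to the Crouch–Grossman and Munthe-Kaas versions of these methods as well.

The positive result rests on a balance. The failure of a discrete chain rule has the same order as the numerical dissipation, and a smaller constant. Kreiss [12] used such a balance for linear hyperbolic difference schemes. Here it holds only after summation over many steps, and this is why the methods need memory.

Section 2 describes the problem class. The methods and their implicit equations are treated in Section 3, and stability and convergence in Section 4. Section 5 contains the barrier, and Section 6 lists what remains open.

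## 2 Background and Notations

### 2.1 Retractions

We consider
$$y'=X(t,y)\tag{1}$$
on a finite-dimensional smooth manifold $\mathcal M$, with $X$ continuous, and $C^1$ in $y$. A *retraction* is a smooth family of maps $R_z:T_z\mathcal M\to\mathcal M$, defined near $0$, with $R_z(0)=z$ and $R_z'(0)=\mathrm{Id}$. It is the only structure the methods use.

On a Lie group we identify $T_zG$ with $\mathfrak g$ and take $R_z(a)=z\cdot\exp(a)$. On a homogeneous manifold one may take $R_z(a)=\exp(\sigma_za)\cdot z$, where $\sigma_z:T_z\mathcal M\to\mathfrak g$ is any smooth right inverse of the infinitesimal action.

### 2.2 The problem class

For the analysis we fix a smooth Riemannian metric, with distance $d$ and Levi-Civita connection $\nabla$. It need not be related to $R$ or to a group structure. We also fix a compact set $\mathcal K\subset\mathcal M$ and a number $r_0>0$. The assumptions are as follows.

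**(A1)** Equation (1) has a $C^{q+1}$ solution $\bar y$ with values in $\mathcal K$ for $0\le t\le T$ (possibly $T=\infty$), and $|\nabla_t^{j-1}\bar y'|\le\lambda^j$ for $1\le j\le q+1$.

**(A2)** $\langle\nabla_wX(t,\cdot),w\rangle\le\nu|w|^2$ for all $w\in T_y\mathcal M$ with $d(y,\bar y(t))<r_0$.

We put $\Lambda=\lambda+|\nu|$. No other bound on $X$ or on its derivatives is assumed.

In Sections 2–4, the constants $C$ and all smallness thresholds depend only on $R$, the metric, $\mathcal K$, $r_0$ and the integer $m$ which labels the method, unless more is indicated. They never depend on $X$, $\lambda$, $\nu$, $h$ or the number of steps.

For $y,\tilde y$ close to $\bar y(t)$, we integrate (A2) along the geodesic joining them and use the first variation formula. This gives
$$\partial_1d^2(y,\tilde y)\,X(t,y)+\partial_2d^2(y,\tilde y)\,X(t,\tilde y)\le2\nu\,d^2(y,\tilde y).\tag{2}$$
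The function $d^2$ is smooth near the diagonal and vanishes there to second order. Hence, in any chart,
$$d^2(y,\tilde y)=\mathcal G(y,\tilde y)(y-\tilde y,y-\tilde y),\tag{3}$$
where $\mathcal G$ is a smooth symmetric bilinear form and $\mathcal G(y,y)$ is the metric.

### 2.3 Some examples

The class contains the problems of classical B-convergence theory and all their images under a fixed diffeomorphism. Here are two further examples.

**Example 2.1** On $\mathrm O(N,\mathbb R)$ let $g(t,y)=a(t)-y^{-1}a(t)y$, where $a(t)$ is skew-symmetric and may be arbitrarily large and rapidly varying. The flow preserves the bi-invariant Frobenius metric and fixes the identity. Thus (A1) and (A2) hold with $\lambda=\nu=0$.

**Example 2.2** Consider $x'=a(x,z)$, $z'=\omega\,b(x,z)$, with smooth $a,b$, large $\omega$, and $x$ in a compact set. Suppose that $b(x,\phi(x))=0$ and that the eigenvalues of $B(x)=b_z(x,\phi(x))$ have negative real parts. Put $\zeta=z-\phi(x)$, let $P(x)$ solve $PB+B^TP=-I$, and take the metric
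$$e^{\kappa\zeta^TP\zeta}\left(|dx|^2+d\zeta^TP\,d\zeta\right).$$
For small $|\zeta|$, its Lie derivative along $(0,b)$, divided by the exponential factor, is at most
$$-\tfrac\kappa2|\zeta|^2|dx|^2-\tfrac12|d\zeta|^2+c\,|\zeta|\,|dx|\,|d\zeta|,$$
with $c$ independent of $\kappa$. This is nonpositive if $\kappa\ge c^2$. So (A2) holds in a fixed neighborhood of $\zeta=0$, with $\nu$ independent of $\omega$. The slow solutions satisfy (A1) uniformly in $\omega$ [8, Ch. VI].

### 2.4 Polynomials and their roughness

Let $m\ge2$. For a Euclidean space $\mathcal H$, let $\mathcal P(\mathcal H)$ be the space of polynomials $u(\tau)=\sum_{j<m}u^{[j]}\tau^j$ with coefficients in $\mathcal H$. We define
$$\|u\|^2=\sum_{k=0}^{m-1}|u(k)|^2,\qquad\theta(u)=\max_{1\le j<m}|u^{[j]}|^{1/j},\qquad S(u,x)=\theta(u)^{2m}+\|u-x\|^2 .$$
If $\|u\|\le A$, then $|u^{(j)}|\le C_A\theta(u)^j$ on $[0,m]$ for $j\ge1$. Suppose also that the derivatives of a map $E$ of orders $1,\dots,j$ are bounded by $\alpha$ on $u([0,m])$, where $j\le 2m$. The chain rule then gives
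$$|(E\circ u)^{(j)}|\le C_A\,\alpha\,\theta(u)^j\quad\text{on }[0,m].\tag{4}$$

The next lemma says that a bounded sequence of polynomials cannot stay rough if each one nearly continues its predecessor.

**Lemma 2.1** *Let $p_0,\dots,p_{L-1}\in\mathcal P(\mathcal H)$ satisfy $\|p_n\|\le A$. Put $e_0=\|p_0\|$ and $e_n=\|p_n-p_{n-1}(\cdot+1)\|$ for $n\ge1$. Then*
$$\sum_n\theta(p_n)^{2m}\le C_A\sum_ne_n^2,$$
*with $C_A$ independent of $L$.*

This is a discrete inequality of Gagliardo–Nirenberg type. It is proved in the Appendix.

## 3 The window methods

### 3.1 Definition

Let $c_i$ and $b_i>0$, $1\le i\le m$, be the nodes and weights of Gauss–Legendre quadrature on $[0,m]$. Let $\ell_0,\dots,\ell_{m-1}$ be the Lagrange polynomials for the points $0,\dots,m-1$. Put $t_n=nh$. A *state* is an $m$-tuple $\mathbf y_n=(y_{n,0},\dots,y_{n,m-1})$, in which $y_{n,k}$ approximates $y(t_{n+k})$.

THE WINDOW METHOD $\mathrm W_m$

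- Given $\mathbf y_n$, put $z=y_{n,0}$ and define $x\in\mathcal P(T_z\mathcal M)$ by $x(k)=R_z^{-1}(y_{n,k})$, $0\le k<m$.
- With $F_i(a)=h\,R_z'(a)^{-1}X(t_n+c_ih,R_z(a))$, find $u\in\mathcal P(T_z\mathcal M)$ such that
$$u(k)+\sum_{i=1}^mb_i\ell_k(c_i)\big(u'(c_i)-K_i\big)=x(k),\qquad0\le k<m,\tag{5}$$
where $K_i=F_i(u(c_i))$.
- Put $y_{n+1,k}=R_z(u(k+1))$ for $0\le k<m$.

On a Lie group, $F_i(a)=h\,\mathrm{dexp}_a^{-1}g(t_n+c_ih,z\cdot\exp a)$, with dexp as in [16].

Pulling the equation back to the Lie algebra is due to Munthe-Kaas [15], and recentering stored points is used in [6]. In a vector space, $\mathrm W_m$ is a discontinuous Galerkin method on overlapping intervals, with the jump measured at $m$ points instead of one. The use of Gauss quadrature over several steps recalls Burrage's algebraically stable multistep Runge–Kutta methods [3].

### 3.2 A discrete chain rule

We call a triple $(x,u,K)\in\mathcal P(\mathcal H)^2\times\mathcal H^m$ *admissible* if it satisfies the linear relation (5). Equivalently,
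$$\sum_ib_i\pi(c_i)\big(u'(c_i)-K_i\big)+\sum_{k=0}^{m-1}\pi(k)\big(u(k)-x(k)\big)=0\tag{6}$$
for all $\pi\in\mathcal P(\mathcal H^*)$. The matrix $(b_i\ell_k(c_i))$ is invertible, so an admissible triple satisfies
$$|K_i|\le C(\|u\|+\|x\|).\tag{7}$$
For a real function $E$ on $\mathcal H$ we put
$$\mathcal R(E)=\sum_{k=0}^{m-1}\big(E(u(k+1))-E(x(k))\big)-\sum_ib_iE'(u(c_i))K_i .$$

**Lemma 3.1** *Let $(x,u,K)$ be admissible. Then*
$$\mathcal R(|\cdot|^2)=-\|u-x\|^2.\tag{8}$$
*If $\|u\|,\|x\|\le A$, and the derivatives of $E$ of orders $1,\dots,2m$ are bounded by $\alpha$ on a ball containing $u([0,m])$ and $x([0,m])$, then*
$$|\mathcal R(E)|\le C_A\,\alpha\,S(u,x).\tag{9}$$

Proof: Let $\pi\in\mathcal P(\mathcal H^*)$ interpolate $E'\circ u$ at the nodes $c_i$. By (6),
$$\mathcal R(E)=\Big[\int_0^m(E\circ u)'\,d\tau-\sum_ib_i(E\circ u)'(c_i)\Big]+\sum_k\Big[E(u(k))-E(x(k))-\pi(k)(u(k)-x(k))\Big].$$
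For $E=|\cdot|^2$ the quadrature is exact and $\pi=E'\circ u$. This gives (8).

In general, the quadrature is exact for degree $2m-2$. By (4) with $j=2m$, the first bracket is $O(\alpha\theta(u)^{2m})$. By (4) applied to $E'$ with $j=m$, we have $|\pi(k)-E'(u(k))|\le C_A\alpha\theta(u)^m$. Taylor's formula now bounds the second sum by $C_A\alpha(\|u-x\|^2+\theta(u)^m\|u-x\|)$, and (9) follows. **Q.E.D.**

### 3.3 The implicit equations and the Newton iteration

We write the equations of one step as $f(u)=0$. Here $f(u)\in\mathcal P(T_z\mathcal M)$ is the polynomial whose value at $k$ is the left side of (5) minus the right side, with $K_i=F_i(u(c_i))$. We also put
$$D(\mathbf y,\hat{\mathbf y})^2=\sum_kd(y_k,\hat y_k)^2,\qquad\bar{\mathbf y}_n=(\bar y(t_n),\dots,\bar y(t_{n+m-1})).$$

**Lemma 3.2** *There are $r_1,\delta_1>0$ with the following property. Assume (A1), (A2), $t_{n+m}\le T$, $h\Lambda\le\delta_1$ and $D(\mathbf y_n,\bar{\mathbf y}_n)\le\delta_1$. Then $f$ has exactly one zero $u$ with $\|u\|\le r_1$, and*
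$$\|x\|+\|u\|\le C\big(D(\mathbf y_n,\bar{\mathbf y}_n)+h\lambda\big),\qquad\|f'(u)^{-1}\|\le3 .$$

Proof: We choose $r_1$ small, and then $\delta_1$ much smaller. The bound on $x$ is immediate, so we may assume $\|x\|\le r_1$ and $h|\nu|\le r_1$.

Put $\Gamma(a,\hat a)=\frac12d^2(R_za,R_z\hat a)$. For $|a|,|\hat a|\le Cr_1$, formula (3) gives
$$\partial_1\Gamma=\langle a-\hat a,\cdot\rangle+O(r_1|a-\hat a|),\qquad\partial_1\Gamma+\partial_2\Gamma=O(|a-\hat a|^2).$$
By (2), $\partial_1\Gamma\,F_i(a)+\partial_2\Gamma\,F_i(\hat a)\le2h\nu\Gamma$. With $\kappa_i=F_i(a)-F_i(\hat a)$ it follows that
$$\langle a-\hat a,\kappa_i\rangle\le C\big(r_1+|F_i(\hat a)|\big)|a-\hat a|^2+Cr_1|a-\hat a|\,|\kappa_i|.\tag{10}$$

Suppose that $\|u\|,\|\hat u\|,\|f(\hat u)\|\le r_1$. Take $a=u(c_i)$ and $\hat a=\hat u(c_i)$, and put $w=u-\hat u$ and $\varphi=f(u)-f(\hat u)$. The triples $(x+f(\hat u),\hat u,(F_i(\hat u(c_i)))_i)$ and $(\varphi,w,\kappa)$ are admissible. Hence (7) gives $|F_i(\hat a)|\le Cr_1$ and $|\kappa_i|\le C(\|w\|+\|\varphi\|)$. By (8) and (10),
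$$\|w(\cdot+1)\|^2-\|\varphi\|^2+\|w-\varphi\|^2=2\sum_ib_i\langle w(c_i),\kappa_i\rangle\le Cr_1\|w\|(\|w\|+\|\varphi\|).$$
The left side is at least $\|w\|^2-2\|w\|\,\|\varphi\|$. For $Cr_1\le\frac14$ we obtain
$$\|u-\hat u\|\le3\|f(u)-f(\hat u)\|.\tag{11}$$
This proves uniqueness. It also shows that $\|f'^{-1}\|\le3$ at every interior point of the ball where $\|f\|\le r_1$.

For existence, let $\hat u$ interpolate the values $R_z^{-1}\bar y(t_n+c_ih)$ at the nodes. Then $|F_i(\hat u(c_i))|\le Ch\lambda$, and so $\|\hat u\|+\|f(\hat u)\|\le C(D(\mathbf y_n,\bar{\mathbf y}_n)+h\lambda)$. Let $u$ minimize $\|f\|$ on the closed ball of radius $r_1$. By (11), $\|u-\hat u\|\le6\|f(\hat u)\|$, so $u$ is an interior point and satisfies the stated bound. Since $f'(u)$ is invertible, $f(u)=0$. **Q.E.D.**

**Remark 3.1** The proof is unchanged if $F_i$ is replaced by $sF_i$ with $0\le s\le1$. The zero in Lemma 3.2, which is the one we always use, is therefore reached by regular continuation from the linear system at $s=0$. In particular its selection does not depend on the metric.

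On a Lie group, $f(u)=0$ is a system in $\mathfrak g^m$ of the kind solved by Version 2 of the Newton iteration in [16]. Theorem 4.1 of that paper assumes a bound on the inverse differential at the solution, and Lemma 3.2 supplies the bound $3$.

## 4 Stability and convergence analysis

**Theorem 4.1** *Let $1\le q\le m-1$ and $0<\varepsilon\le1$. There is a constant $C_*$, and a constant $\delta>0$ which depends also on $\varepsilon$, such that the following holds. Put $\mu=\nu+\varepsilon\Lambda$, and suppose that*

- *(A1) and (A2) hold, $h\Lambda\le\delta$, and $t_{n_*+m-1}\le T$;*
- *for $0\le n\le n_*$,*
$$B_n:=(1+\varepsilon)e^{\mu t_n}D(\mathbf y_0,\bar{\mathbf y}_0)+C_*(h\lambda)^q\,\lambda\int_0^{t_n}e^{\mu t}\,dt\le\delta.\tag{12}$$

*Then, for $0\le n\le n_*$,*

- *the states $\mathbf y_n$ of $\mathrm W_m$ are well defined, and $D(\mathbf y_n,\bar{\mathbf y}_n)\le B_n$;*
- *if a second initial state $\hat{\mathbf y}_0$ also satisfies (12), then*
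$$D(\mathbf y_n,\hat{\mathbf y}_n)\le(1+\varepsilon)e^{\mu t_n}D(\mathbf y_0,\hat{\mathbf y}_0).\tag{13}$$

On a bounded time interval, (12) holds for all small $h$ and all initial states in a fixed ball around $\bar{\mathbf y}_0$. Starting errors $O(h^q)$ then give a global error $O(h^q)$, uniformly in the stiffness. If $\nu<0$ and $\varepsilon$ is chosen so that $\mu<0$, the same is true for all time. Taking $\lambda=\nu=0$ removes the step size restriction altogether.

**Corollary 4.1** *Let $X(t,y_*)=0$ for all $t$, and let (A2) hold near $y_*$ with $\nu=0$. Then, for all initial states within distance $\delta/2$ of $(y_*,\dots,y_*)$, all $h>0$ and all $n\ge0$,*
$$D(\mathbf y_n,\hat{\mathbf y}_n)\le(1+\varepsilon)D(\mathbf y_0,\hat{\mathbf y}_0).$$

The theorem follows from one comparison lemma, applied twice. A *step at time $t_n$* is a triple $(z,x,u)$ which satisfies (5) with $K_i=F_i(u(c_i))$. We do not require $x(0)=0$. Its *input* is the state $(R_zx(k))_k$, and its *output* is $(R_zu(k+1))_k$. It is *$\sigma$-small* if $d(z,\bar y(t_n))$, $\|x\|$ and $\|u\|$ are at most $\sigma$.

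**Lemma 4.1** *For each $\varepsilon\in(0,1]$ there is $\sigma_0(\varepsilon)>0$ such that the following holds for $\sigma\le\sigma_0(\varepsilon)$. Assume (A1), (A2), $h\Lambda\le\sigma$ and $Lh|\nu|\le1$. Suppose that*

- *$(z_n,x_n,u_n)$, $0\le n<L$, are consecutive $\sigma$-small steps of $\mathrm W_m$, with states $\mathbf y_0,\dots,\mathbf y_L$;*
- *$(\tilde z_n,\tilde x_n,\tilde u_n)$ are $\sigma$-small steps at the same times, with $\sum_nS(\tilde u_n,\tilde x_n)\le\sigma$;*
- *there are states $\tilde{\mathbf y}_0,\dots,\tilde{\mathbf y}_L$ with $\tilde z_n=\tilde y_{n,0}$, such that the input and output of $(\tilde z_n,\tilde x_n,\tilde u_n)$ lie within distance $\eta$ of $\tilde{\mathbf y}_n$ and $\tilde{\mathbf y}_{n+1}$ respectively, where $L\eta\le\sigma$.*

*Then, with $D_n=D(\mathbf y_n,\tilde{\mathbf y}_n)$,*
$$D_L\le e^{\nu Lh}\big((1+\varepsilon)D_0+CL\eta\big),\qquad\sum_nS(u_n,x_n)\le C\sigma.\tag{14}$$

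Proof: Put $\Delta_n=e^{-\nu nh}D_n$ and $\rho=\max_{n\le L}\Delta_n+L\eta$. Then $\rho\le C\sigma$. If $\rho=0$, the two sequences of steps coincide and there is nothing to prove, so let $\rho>0$.

We use a small parameter $\alpha$, to be fixed at the end. We take $\sigma_0$ so small that $\rho\le\alpha$ and $\sigma\le\alpha^{2m}$. No constant $C$ below depends on $\alpha$.

• *Rescaling one step.* Cover a neighborhood of $\mathcal K$ by finitely many relatively compact charts, so that the two steps with index $n$ lie well inside one of them. Work in that chart, with the inner product given by the metric at $\tilde z_n$. All such inner products are uniformly equivalent. Dropping the index $n$, put
$$\xi=\frac{z-\tilde z}\rho,\qquad w=\xi+\frac{u-\tilde u}\rho,\qquad w^-=\xi+\frac{x-\tilde x}\rho .$$
The base points, inputs and outputs of the two steps differ by $O(\rho)$, and $(z,y)\mapsto R_z^{-1}y$ is Lipschitz. Hence $|\xi|,\|w\|,\|w^-\|\le C$. Define
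$$\zeta=\Big(w,\frac{\tilde u}\alpha,\frac{\nu h\tau}\alpha\Big),\qquad\zeta^-=\Big(w^-,\frac{\tilde x}\alpha,\frac{\nu h\tau}\alpha\Big),\qquad\mathsf K_i=\Big(\frac{K_i-\tilde K_i}\rho,\frac{\tilde K_i}\alpha,\frac{\nu h}\alpha\Big).$$
The triple $(\zeta^-,\zeta,\mathsf K)$ is admissible, and $\|\zeta\|,\|\zeta^-\|\le C$.

Fix a smooth embedding $\iota$ of $\mathcal M$ in a Euclidean space, the same for all $n$. For $(v,a,s)$ in a fixed ball containing $\zeta([0,m])$ and $\zeta^-([0,m])$, put
$$Y=R_{\tilde z+\rho\xi}\big(\alpha a+\rho(v-\xi)\big),\qquad\tilde Y=R_{\tilde z}(\alpha a),$$
$$V(v,a,s)=\rho^{-2}e^{-2\alpha s}d^2(Y,\tilde Y),\qquad W(v,a,s)=\rho^{-1}\big(\iota(Y)-\iota(\tilde Y)\big).$$
At $\zeta(\tau)$ we have $Y=R_zu(\tau)$ and $\tilde Y=R_{\tilde z}\tilde u(\tau)$. At $\zeta^-(\tau)$ the same holds with $x$ and $\tilde x$.

The quotient $(Y-\tilde Y)/\rho$ is a smooth function of $(v,a,\xi,\tilde z,\rho,\alpha)$, including at $\rho=0$. It equals $v$ when $\rho=\alpha=0$. Together with (3) and $\rho\le\alpha$, this shows that
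$$V=|v|^2+E,\qquad W=\iota'(\tilde z)v+E_1,\qquad\|E\|_{C^{2m}}+\|E_1\|_{C^{2m}}\le C\alpha.\tag{15}$$
Restoring the index, we write
$$j_n=\|w_n-w_n^-\|,\qquad S_n=S(\zeta_n,\zeta_n^-),\qquad J=\sum_nj_n^2,\qquad\Sigma=\sum_nS_n .$$

• *The energy inequality.* At $\zeta(c_i)$, the derivatives of $Y$ and $\tilde Y$ in the direction $\mathsf K_i$ are $hX(t_n+c_ih,Y)$ and $hX(t_n+c_ih,\tilde Y)$. Thus (2) says that $V'(\zeta(c_i))\mathsf K_i\le0$. Apply (8) to the first component of $\zeta$, and (9) to $E$. This gives
$$\sum_kV(\zeta(k+1))-\sum_kV(\zeta^-(k))\le-j_n^2+C\alpha S_n.\tag{16}$$
Put
$$\mathcal V_n=\rho^{-2}\sum_ke^{-2\nu h(n+k)}d^2(y_{n,k},\tilde y_{n,k})=(\Delta_n/\rho)^2+O(\alpha).$$
After multiplication by $e^{-2\nu nh}\in[e^{-2},e^2]$, the left side of (16) equals $\mathcal V_{n+1}-\mathcal V_n+O(\eta/\rho)$. Summing, and using $L\eta\le\rho$, we find
$$\max_n\mathcal V_n\le\mathcal V_0+C\alpha\Sigma+CL\eta/\rho,\qquad J\le C(1+\alpha\Sigma).\tag{17}$$

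• *Dissipation controls roughness.* The second and third components of the $\zeta_n$ contribute at most $C\alpha^{-2m}(\sigma+L|h\nu|^{2m})\le C$ to $\Sigma$. Therefore
$$\Sigma\le C\Big(1+J+\sum_n\theta(w_n)^{2m}\Big).\tag{18}$$
Let $p_n$ be the Taylor polynomial of degree $m-1$ of $W_n\circ\zeta_n$ at $\tau=0$. All the $p_n$ take values in the same Euclidean space, and $\|p_n\|\le C$. By (4) and (15),
$$|p_n-W_n\circ\zeta_n|\le C\alpha S_n^{1/2}\ \text{ on }[0,m],\qquad|p_n^{[j]}-\iota'(\tilde z_n)w_n^{[j]}|\le C\alpha\,\theta(\zeta_n)^j\tag{19}$$
for $1\le j<m$. Since $\iota'$ is uniformly injective near $\mathcal K$, the second estimate implies
$$\theta(w_n)^{2m}\le C\theta(p_n)^{2m}+C\alpha^2S_n.\tag{20}$$

Both $W_{n-1}(\zeta_{n-1}(k+1))$ and $W_n(\zeta_n^-(k))$ equal $\rho^{-1}(\iota(y_{n,k})-\iota(\tilde y_{n,k}))+O(\eta/\rho)$. Moreover, (15) gives
$$|W_n(\zeta_n(k))-W_n(\zeta_n^-(k))|\le Cj_n+C\alpha S_n^{1/2}.$$
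Combining these facts with the first estimate in (19), we get
$$\|p_n-p_{n-1}(\cdot+1)\|\le C\big(j_n+\alpha S_n^{1/2}+\alpha S_{n-1}^{1/2}+\eta/\rho\big).$$
Since $L(\eta/\rho)^2\le1$, Lemma 2.1 yields $\sum_n\theta(p_n)^{2m}\le C(1+J+\alpha^2\Sigma)$. We insert this into (20) and (18), and use the bound for $J$ in (17). The result is $\Sigma\le C(1+\alpha\Sigma)$. Hence $\Sigma\le C$ for small $\alpha$.

• *Conclusion.* Now (17) gives $\max_n\Delta_n^2\le D_0^2+C\alpha\rho^2+CL\eta\rho$. We also have $\rho^2\le\max_n\Delta_n^2+2L\eta\rho$ and $D_0\le\rho$. Therefore
$$(1-C\alpha)\rho\le D_0+CL\eta .$$
Choosing $\alpha$ so that $1-C\alpha\ge(1+\varepsilon)^{-1}$ proves the first part of (14).

Finally, $u=\tilde u+\rho(w-\xi)$ and $u-x=\tilde u-\tilde x+\rho(w-w^-)$. As $\rho^{2m/j}\le\rho^2$ for $j<m$, we have
$$S(u_n,x_n)\le C\big(S(\tilde u_n,\tilde x_n)+\rho^2S_n\big).$$
Summation gives the second part. **Q.E.D.**

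Proof of Theorem 4.1: We first represent the exact solution by steps. Put $\tilde z_n=\bar y(t_n)$ and $a(\tau)=R_{\tilde z_n}^{-1}\bar y(t_n+\tau h)$. By (A1), $|a^{(j)}|\le C(h\lambda)^j$ on $[0,m]$ for $1\le j\le q+1$. Let $\tilde u_n$ interpolate $a$ at the nodes $c_i$. Since $q\le m-1$,
$$|\tilde u_n-a|+|\tilde u_n'-a'|\le C(h\lambda)^{q+1}\quad\text{on }[0,m].$$
The stage values lie on the exact solution, so $F_i(\tilde u_n(c_i))=a'(c_i)$. Define $\tilde x_n$ by (5). Then $\|\tilde x_n-\tilde u_n\|\le C(h\lambda)^{q+1}$.

These steps are $Ch\lambda$-small, so $S(\tilde u_n,\tilde x_n)\le C(h\lambda)^2$. Their inputs and outputs lie within $\eta=C(h\lambda)^{q+1}$ of the states $\bar{\mathbf y}_n$ and $\bar{\mathbf y}_{n+1}$.

Divide the steps into blocks of length $L_0=\lfloor1/(h\Lambda)\rfloor$, with a single block if $\Lambda=0$. On each block, both $\sum S(\tilde u_n,\tilde x_n)$ and the sum of the defects $\eta$ are at most $Ch\lambda$.

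Put $\sigma_2=\sigma_0(\varepsilon/2)$. Choose $\sigma_1\le\sigma_2$ such that $C\sigma_1\le\sigma_2$ for the constant in the second part of (14). Then choose $\delta\le\min(\delta_1,\sigma_1,\frac12)$ so small that two things hold. First, the steps just constructed satisfy the hypotheses of Lemma 4.1 on each block, with $\sigma=\sigma_1$. Second, by Lemma 3.2, the step of $\mathrm W_m$ from any state with $D(\mathbf y_n,\bar{\mathbf y}_n)\le\delta$ exists and is $\sigma_1$-small.

We argue by induction on $n$. Write $D_l=D(\mathbf y_l,\bar{\mathbf y}_l)$, and suppose that $D_l\le B_l\le\delta$ for $l<n$. Then $\mathbf y_n$ exists, and Lemma 4.1 applies to every initial part of a block that ends at or before $n$. Put $I(t)=\int_0^te^{\mu s}ds$. Since $|\mu|Lh\le2$ for $L\le L_0$, a part of length $L$ starting at $n_0$ satisfies
$$D_{n_0+L}\le(1+\varepsilon/2)e^{\nu Lh}D_{n_0}+C_1\eta h^{-1}I(Lh)$$
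with a constant $C_1$. For a full block we have $L_0h\Lambda\ge\frac12$, so $(1+\varepsilon/2)e^{\nu L_0h}\le e^{\mu L_0h}$. Using $I(t+t')=e^{\mu t'}I(t)+I(t')$, we obtain
$$D_n\le(1+\varepsilon/2)\big(e^{\mu t_n}D_0+C_1\eta h^{-1}I(t_n)\big).$$
This is at most $B_n$ for a suitable $C_*$, which completes the induction.

The same argument applies to $\hat{\mathbf y}_n$. By the second part of (14), its steps satisfy $\sum S(\hat u_n,\hat x_n)\le\sigma_2$ on each block. They may therefore serve as the second sequence in Lemma 4.1, with $\eta=0$ and $\sigma=\sigma_2$. Multiplying the resulting estimates over the blocks gives (13). **Q.E.D.**

**Remark 4.1** For $m=1$ and $c_1=b_1=1$, the scheme on a Lie group is the implicit Lie–Euler method, because $\mathrm{dexp}_u(u)=u$. Theorem 4.1 holds for it with $q=1$. Put $\theta=0$, and take the constants $\nu h/\alpha$ and $0$ as the third components of $\zeta$ and $\zeta^-$. The exact solution is represented by $\tilde u_n=a(1)$ and $\tilde x_n=a(1)-a'(1)=O((h\lambda)^2)$. The rest of the proof is unchanged.

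## 5 An order barrier for Runge–Kutta methods

We now take $G=\mathbb R^N$ and a Runge–Kutta method
$$Y_i=y_0+\sum_ja_{ij}K_j,\qquad K_i=hX(c_ih,Y_i),\qquad y_1=y_0+\sum_ib_iK_i,$$
with $c_i=\sum_ja_{ij}$. In this section $b_i$ and $c_i$ denote the coefficients of this method. We put $M=(b_ia_{ij}+b_ja_{ji}-b_ib_j)$.

**Theorem 5.1** *Suppose that*

- *the nodes $c_i$ are distinct modulo one;*
- *the classical order is exactly $p\ge1$, and $p\notin\{1,3\}$.*

*Then there are a dimension $N$, a flat analytic metric near $0\in\mathbb R^N$, and $r>0$ with the following property. For every $y_0$ with $0<d(y_0,0)<r$ there is an $n$ such that, for every $h>0$, some smooth time-dependent field $X$ satisfies*

- *$X(t,0)=0$, and (A2) with $\nu=0$ throughout a fixed ball containing all the stage values;*
- *$d(y_n,0)>r$ after $n$ steps of size $h$.*

*At the price of increasing $n$, the Lipschitz constant of $hX$ can be made arbitrarily small.*

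The last sentence shows that the instability has nothing to do with solving the stage equations.

Let $\psi(y)=y+O(|y|^2)$ be analytic near $0$, and pull back the Euclidean metric by $\psi$. Then $V=|\psi|^2$ is the squared distance to $0$. For skew-symmetric $\Omega(t)$, the field
$$X_\Omega(t,y)=\psi'(y)^{-1}\Omega(t)\psi(y)$$
is a Killing field which vanishes at $0$ and preserves $V$.

**Lemma 5.1** *Let $b_i>0$ for all $i$, let $M$ be positive semidefinite, and let the order be exactly $p\ge1$, with $p\notin\{1,3\}$. Then $N\ge2$ and $\psi$ can be chosen as follows. On every small sphere $V=\rho^2$ there is a point $y_0$ such that, for some smooth $\Omega(t)$ and all small $h>0$, one step for $X_\Omega$ gives $V(y_1)>V(y_0)$.*

Proof: Write the local error as $y_1-y(h)=h^{p+1}e(X)(y_0)+O(h^{p+2})$. If $X$ preserves $V$, then
$$V(y_1)-V(y_0)=h^{p+1}\mathcal E+O(h^{p+2}),\qquad\mathcal E=V'(y_0)\,e(X)(y_0).$$
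We must make $\mathcal E$ positive.

• *The coefficient $\mathcal E$ is not always zero.* Take an autonomous field whose principal error is nonzero at some point. Append the equation $s'=1$, which the method integrates exactly. After a translation, this gives a field $X_0$ on $\mathbb R^N$, $N\ge2$, and a point $z\ne0$ at which $X_0(z)$ and $e(X_0)(z)$ are linearly independent.

Choose a unit vector $\mathbf e$ and a constant skew-symmetric $\Omega$ with $\Omega\mathbf e\ne0$. By the flow-box theorem, some local diffeomorphism takes $z$ to $\mathbf e$ and $X_0$ to the linear field $\Omega$. Its differential at $z$ can be any isomorphism taking $X_0(z)$ to $\Omega\mathbf e$. We choose one that takes $e(X_0)(z)$ to $\mathbf e$.

Let $\psi$ be a polynomial map with the same $(p+1)$-jet at $z$, and with $\psi(y)=y+O(|y|^2)$ at $0$. Then $X_\Omega$ and $X_0$ have the same $p$-jet at $z$. Thus $\mathcal E$ is a rational function of $y_0$ which equals $2$ at $z$.

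• *Even order.* This rational function has finitely many zeros on the line through $0$ and $z$. Hence it is nonzero somewhere on every small sphere. Replacing $\Omega$ by $-\Omega$ multiplies it by $(-1)^{p+1}$. This settles the case of even $p$.

• *A formula for odd order.* Let $p=2k-1$ with $k\ge3$. We recall two standard facts [8, Sect. IV.13]. For $1\le l<k$, the order conditions give
$$\sum_ib_i\Big(\sum_ja_{ij}c_j^{l-1}-\frac{c_i^l}l\Big)^2=0,\qquad\sum_{i,j}M_{ij}c_i^{l-1}c_j^{l-1}=0 .$$
By the positivity assumptions, these imply
$$\sum_ja_{ij}c_j^{l-1}=\frac{c_i^l}l,\qquad\sum_ib_ic_i^{l-1}a_{ij}=\frac{b_j(1-c_j^l)}l,\qquad1\le l<k.\tag{21}$$
Put
$$\beta=\sum_ib_ic_i^{2k-1}-\frac1{2k},\qquad\gamma=\sum_{i,j}b_ic_i^{k-1}a_{ij}c_j^{k-1}-\frac1{2k^2}.$$

Let $X$ be any smooth field preserving a smooth function $V$. Write its solution as $y(t)=P(t)+vt^k+O(t^{k+1})$, with $\deg P<k$, and put $u(\tau)=P(h\tau)$. By (21), $Y_i=y(c_ih)+O(h^k)$. Consequently
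$$\varrho_i:=K_i-u'(c_i)=kc_i^{k-1}h^kv+O(h^{k+1}),$$
$$Y_i=u(c_i)+\sum_ja_{ij}\varrho_j,\qquad y_1=u(1)+\sum_ib_i\varrho_i .$$
Since $V'(Y_i)K_i=0$, we may compute $V(y_1)-V(y_0)$ by expanding
$$V(y_1)-V(y_0)-\sum_ib_iV'(Y_i)K_i$$
in powers of $\varrho$. Let $Q_0$ be the coefficient of $t^{2k}$ in $V(P(t))$, and let $Q_1$ be the coefficient of $t^k$ in $V'(P(t))$. We work modulo $O(h^{2k+1})$.

The term without $\varrho$ is the quadrature error for $(V\circ u)'$. It equals $-2k\beta Q_0h^{2k}$.

With $\chi=V'\circ u$, the linear term is
$$\sum_ib_i\Big((\chi(1)-\chi(c_i))\varrho_i-\chi'(c_i)\sum_ja_{ij}\varrho_j\Big).$$
By (21), the Taylor terms of $\chi$ of degree less than $k$ contribute nothing. The term of degree $k$ contributes $-(k\beta+k^2\gamma)Q_1v\,h^{2k}$.

The quadratic term is
$$\tfrac12\sum_{i,j}b_ib_jV''(y_0)(\varrho_i,\varrho_j)-\sum_{i,j}b_ia_{ij}V''(y_0)(\varrho_i,\varrho_j)=-k^2\gamma V''(y_0)(v,v)h^{2k}.$$
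Higher terms are $O(h^{3k})$. Hence
$$\mathcal E=-2k\beta Q_0-(k\beta+k^2\gamma)Q_1v-k^2\gamma V''(y_0)(v,v).\tag{22}$$
By the first part of the proof, $(\beta,\gamma)\ne(0,0)$.

• *Choice of the sign.* On $\mathbb R^4$, with coordinates $\xi_1,\dots,\xi_4$, take
$$V=|\xi|^2-\beta\xi_2^{2k}+\xi_2^k\xi_4 .$$
By the analytic Morse lemma, $V=|\psi|^2$ near $0$, with $\psi$ of the required form. Define a curve through $y_0=(\rho,0,0,0)$ by
$$\xi_2=t,\qquad\xi_3=t+at^{k-1},\qquad\xi_4=st^k,\qquad V=\rho^2,\quad\xi_1>0 .$$
Because $k\ge3$, the coefficient of $t^k$ in $\xi_1$ is $-a/\rho$ plus a number independent of $a$. Choose $a$ so that this coefficient vanishes.

Then $v=(0,0,0,s)$, the fourth component of $P$ is zero, and $\deg|P|^2\le2k-2$. Therefore $Q_0=-\beta$, $Q_1v=s$ and $V''(y_0)(v,v)=2s^2$. Formula (22) becomes
$$\mathcal E=2k\beta^2-(k\beta+k^2\gamma)s-2k^2\gamma s^2 .$$
If $\beta\ne0$, take $s=0$. If $\beta=0$, take $s=-\frac14\operatorname{sign}\gamma$. In both cases $\mathcal E>0$.

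It remains to realize the curve as a solution. Its image $w(t)$ under $\psi$ satisfies $|w|=\rho$. Hence $w'=\Omega w$ for the skew-symmetric matrix $\Omega=(w'w^T-ww'^T)/\rho^2$. **Q.E.D.**

Proof of Theorem 5.1: The times $t_n+c_ih$ are all distinct. A smooth matrix function of $t$ can therefore be prescribed freely at any finite set of them, by using bump functions with disjoint supports.

We begin with the classical reduction [4], based on the identity
$$|y_1|^2=|y_0|^2+2\sum_ib_i\langle Y_i,K_i\rangle-\sum_{i,j}M_{ij}\langle K_i,K_j\rangle .$$
Apply it on $\mathbb C$ with $K_j=z_jY_j$, and let $s>0$ be small. If some $b_i<0$, take $z_i=-s$ and the other $z_j$ equal to zero. If $v^TMv<0$ for some real $v$, take $z_j=\sqrt{-1}\,sv_j$. In both cases the step multiplies $|y_0|$ by a factor greater than one. Repeating it proves the theorem with the Euclidean metric.

We may thus assume that $b_i\ge0$ and that $M$ is positive semidefinite. If $b_i=0$, then $M_{ii}=0$, so $b_ja_{ji}=M_{ij}=0$ for all $j$. Stages of weight zero then affect neither the remaining stages nor $y_1$, and we delete them.

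Take $\psi$ from Lemma 5.1, and $r$ so small that $\psi$ is a diffeomorphism on the ball $V\le9r^2$ and the lemma holds for $0<\rho\le r$. Fix a small bound on $\|h\Omega\|$. Call a step for $X_\Omega$ which respects this bound a *move*. A move is a continuous map on $V\le r^2$, with stage values in $V\le4r^2$. It depends only on the matrices $h\Omega$ at the nodes. So any finite sequence of moves is realized, for every $h$, by one smooth $\Omega(t)$.

Suppose that no sequence of moves takes $y_0$ out of the ball $V\le r^2$. Let $\rho_*\in(0,r]$ be the supremum of $\sqrt V$ over all points reachable from $y_0$. By Lemma 5.1 and continuity, some move takes a neighborhood $U$ of a point of the sphere $V=\rho_*^2$ into $V>\rho_*^2$.

Choose a reachable point whose own sphere meets $U$. The flow of $X_\Omega$, for a suitable constant $\Omega$, carries this point into $U$. The method converges for this fixed smooth field, so a finite sequence of moves also carries it into $U$. One further move contradicts the definition of $\rho_*$. **Q.E.D.**

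Both exceptional orders occur. For the implicit Euler method, $V(y_1)\le V(y_0)+V'(y_1)(y_1-y_0)\le V(y_0)$ wherever $V=d(\cdot,0)^2$ is convex (compare [10]). For order three we have the following.

**Proposition 5.1** *Let $V$ be smooth near $0\in\mathbb R^N$, with $V(0)=0$, $V'(0)=0$ and $V''(0)$ positive definite. There is $r>0$ such that every step of the two-stage Radau IIA method with $|y_0|,|Y_i|\le r$ and $V'(Y_i)K_i\le0$ for $i=1,2$ satisfies $V(y_1)\le V(y_0)$.*

Proof: Choose the inner product so that $V=|y|^2+O(|y|^3)$. We may assume that the collocation polynomial is nonzero. Write it as $\rho w(\tau)$, with $w=w_0+w_1\tau+w_2\tau^2$, $\max_{[0,1]}|w|=1$ and $\rho\le Cr$. Then
$$\phi:=\rho^{-2}V(\rho w)=|w|^2+E(w),\qquad\|E\|_{C^4}\le C\rho .$$
The nodes are $\frac13,1$ and the weights are $\frac34,\frac14$. Both numbers $\phi'(c_i)$ are nonpositive, so $\Delta=-\sum_ib_i\phi'(c_i)$ lies in $[0,C]$. The quadrature is exact for quadratics and overestimates $\int_0^14\tau^3d\tau$ by $\frac19$. Therefore
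$$\phi(1)-\phi(0)\le-\Delta-\tfrac19|w_2|^2+C\rho\big(|w_1|^4+|w_2|^2\big).$$
By the mean value theorem, $|\phi''(\tau)|\le C\Delta$ at some $\tau$ between the nodes. For small $\rho$ we also have $\phi''\ge|w'|^2-C|w_2|$. It follows that $|w_1|^2\le C(\Delta+|w_2|)$, and hence $|w_1|^4\le C(\Delta+|w_2|^2)$. So $\phi(1)\le\phi(0)$ when $r$ is small. **Q.E.D.**

## 6 Concluding remarks

Near a smooth solution, stiff stability at high order does not require knowledge of the metric. The same method serves for classical dissipative systems, singular perturbation problems and fast isometric flows, in any coordinates and on any Lie group or homogeneous manifold. The following questions are not settled here.

- *Size of the tube.* Theorem 4.1 is local, and it gives the factor $1+\varepsilon$ rather than exact contractivity. The examples on the sphere in [1] show that uniqueness and contractivity can both fail even for the geodesic implicit Euler method. We have not estimated how $\delta$ depends on $m$.

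- *Autonomous problems.* Theorem 5.1 uses fields which vary in time on the scale of the step, as the classical necessity proof for algebraic stability does. We do not know which orders Runge–Kutta methods can reach when only autonomous fields are allowed.

- *Implementation.* We have assumed a constant step size and given starting values. The inverse differential in Lemma 3.2 is bounded independently of the stiffness. The region of quadratic convergence of the Newton iteration may still depend on the second derivatives of $X$.

## Appendix

**Proof of Lemma 2.1:** We bound $\theta(p_n)$ by a maximal function, in the manner of the pointwise interpolation inequalities of Maz'ya and Shaposhnikova [14].

Put $p_n=0$ for $n<0$, and let $g_n=p_n-p_{n-1}(\cdot+1)$. Then $e_n=\|g_n\|$, where we set $e_n=0$ for $n<0$. Define
$$e_n^*=\sup_{l\ge1}\frac1l\sum_{i=0}^{l-1}e_{n-i}\le C_A .$$
For every integer $l\ge0$, telescoping gives
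$$p_n(-l)=p_{n-l}(0)+\sum_{i=0}^{l-1}g_{n-i}(i-l).$$
Each $g_{n-i}$ has degree less than $m$, so $|g_{n-i}(i-l)|\le Cl^{m-1}e_{n-i}$. Hence
$$|p_n(-l)|\le A+Cl^me_n^* .$$
For an integer $\kappa\ge1$, we recover the polynomial $\tau\mapsto p_n(-\kappa\tau)$ from its values at $0,\dots,m-1$. This yields
$$\kappa^j|p_n^{[j]}|\le C(A+\kappa^me_n^*),\qquad1\le j<m .$$
If $e_n^*=0$, then $p_n=0$. Otherwise take $\kappa=\lceil(e_n^*)^{-1/m}\rceil$, for which $\kappa^me_n^*\le C_A$. We obtain $|p_n^{[j]}|\le C_A(e_n^*)^{j/m}$, and therefore
$$\theta(p_n)^{2m}\le C_A(e_n^*)^2 .$$
The discrete Hardy–Littlewood maximal theorem [9] states that $\sum_n(e_n^*)^2\le C\sum_ne_n^2$ with an absolute constant. The lemma follows. **Q.E.D.**
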